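\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Almost no real zero polynomial is a determinant]{A short proof that almost no real zero polynomial is a determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netzer and Thom showed that almost no real zero polynomial of degree $d$ in $n$ variables has a determinantal representation of any size, if $d\geq 4$ and $n$ is large, or if $n\geq 3$ and $d$ is large. We prove this from the identity $\det(I+UV)=\det(I+VU)$, the intermediate value theorem, and the algebraic dependence of any $r+1$ polynomials in $r$ variables. No size reduction of hermitian pencils, no semialgebraic geometry and no theory of hyperbolic polynomials is needed. The proof lowers the dimension bound from $n^3d^2$ to $n^2d^2$, so it also covers cubics. It applies to all but finitely many pairs with $n,d\geq 3$. A separate argument, based on the Lefschetz theorems, decides the remaining pairs.
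\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \textit{determinantal representation} of a polynomial $p\in\R[x_1,\ldots,x_n]$ is an identity
$$p=\det(I+x_1M_1+\cdots+x_nM_n)$$
with complex hermitian $k\times k$ matrices $M_i$. Its \textit{size} $k$ may exceed the degree of $p$. The representation is \textit{symmetric} if all $M_i$ are real.

A polynomial with such a representation is a \textit{real zero polynomial}: it satisfies $p(0)=1$, and for each $a\in\R^n$ all zeros of $t\mapsto p(ta)$ are real. The representation describes the \textit{rigidly convex set}
$$S(p):=\{a\in\R^n\mid p(ta)\neq 0\mbox{ for } 0\leq t<1\}$$
by a linear matrix inequality, which is why it matters in semidefinite programming.

Helton and Vinnikov \cite{hv} proved that every real zero polynomial in two variables has a symmetric representation, and conjectured the same for more variables. Br\"and\'en \cite{br} found counterexamples. Netzer and Thom \cite{nt} then showed that counterexamples are the rule.

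To state their result, let $\cP_{n,d}$ be the affine space of real polynomials of degree at most $d$ in $n$ variables with constant term $1$. The other coefficients serve as coordinates, and their number is
$$N:=\binom{n+d}{d}-1.$$
Let $\cR_{n,d}\subseteq\cP_{n,d}$ consist of the real zero polynomials, and $\cD_{n,d}\subseteq\cR_{n,d}$ of those with a determinantal representation of some size. The \textit{dimension} of a nonempty subset of $\cP_{n,d}$ is the largest number of coordinates that satisfy no nontrivial polynomial relation on it. This is the dimension of its Zariski closure \cite[Chapter 9, \S5]{clo}, and for a semialgebraic set it is the usual dimension \cite[Section 2.8]{bcr}. The main theorem of Netzer and Thom \cite[Corollary 3.3]{nt} reads as follows.

\begin{theorem*}
Fix $d\geq 4$ and let $n$ be sufficiently large, or fix $n\geq 3$ and let $d$ be sufficiently large. Then $\dim\cD_{n,d}<\dim\cR_{n,d}$. In this sense, almost no real zero polynomial has a determinantal representation.
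\end{theorem*}

Their proof is the only earlier one we know of, and it is the one reported in Vinnikov's survey \cite[Proposition 3.5]{vi}. It starts from the observation that each $M_i$ has rank at most $d$. A common kernel is then split off by a unitary change of basis, which reduces the size to $nd$. The dimension theory of semialgebraic maps gives $\dim\cD_{n,d}\leq n^3d^2$. Finally, $\dim\cR_{n,d}=N$ is obtained from quantifier elimination and Nuij's theorem \cite{nu} on hyperbolic polynomials.

The theorem is about polynomials, not about the sets they define. For the latter question, see the recent preprints \cite{kn}, on spectrahedrality in the strictly hyperbolic case, and \cite{oa}, which announces a counterexample in general.

This note is organized as follows. Sections \ref{one} and \ref{almost} contain the whole proof. We keep the rank observation of Netzer and Thom and the plan of counting parameters, but we count something else. In Section \ref{one} we factor each $M_i$ through $\C^d$ and exchange the factors. This replaces the $n$ matrices of unknown size by \textit{one} matrix of size $nd$, and we make no attempt to keep it hermitian. In Section \ref{almost} the bound $\dim\cD_{n,d}\leq n^2d^2$ follows at once, and sign changes on concentric spheres replace Nuij's theorem. We obtain the theorem whenever $n,d\geq 3$ and $\max\{n,d\}\geq 48$ (Corollary \ref{main}). This includes cubics, which the bound $n^3d^2$ does not reach.

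The last two sections are complements, and the proof does not depend on them. In Section \ref{size} we recover the size bound, the closedness of $\cD_{n,d}$ and the cone criterion from \cite{nt}. In Section \ref{small} we determine all pairs $(n,d)$ for which the dimensions differ (Theorem \ref{range}). Only that section relies on deep results.

\section{On replacing a pencil by a single matrix}\label{one}

Given a representation of $p$, we write $L(x):=x_1M_1+\cdots+x_nM_n$. We also fix the diagonal matrix
$$X:=\diag(x_1I_d,\ldots,x_nI_d)$$
of size $nd$. Recall Sylvester's identity $\det(I+UV)=\det(I+VU)$ for rectangular matrices. It holds since both sides equal $\det\left(\begin{smallmatrix}I&-U\\ V&I\end{smallmatrix}\right)$.

\begin{proposition}\label{key}
Let $p=\det(I+L(x))$ be a determinantal representation, with $\deg p\leq d$. Then $L(a)$ has rank at most $d$ for all $a\in\R^n$, and
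$$p=\det(I+XK)$$
for some complex $nd\times nd$ matrix $K$.
\end{proposition}

\begin{proof}
If $\lambda_1,\ldots,\lambda_k$ are the eigenvalues of $L(a)$, then
\begin{equation}\label{eig}
p(ta)=(1+t\lambda_1)\cdots(1+t\lambda_k).
\end{equation}
So at most $d$ of them are nonzero, and the hermitian matrix $L(a)$ has rank at most $d$. In particular $M_i=B_iC_i$, with $B_i$ of format $k\times d$ and $C_i$ of format $d\times k$. Let $B$ be the block row of the $B_i$, and $C$ the block column of the $C_i$. Then $L(x)=BXC$, and
$$p=\det(I+BXC)=\det(I+XCB).$$
Take $K=CB$.
\end{proof}

\begin{remark}
The rank bound is from \cite[Corollary 2.3]{nt}; see also \cite[Lemma 3.5]{ku}. Factoring a pencil through a diagonal matrix of variables is a familiar device, used for semidefinite matrices in \cite[Section 2]{br}. Representations of the form $\det(I+XK)$ are studied by Grinshpan, Kaliuzhnyi-Verbovetskyi and Woerdeman \cite{gkw}. Our point is that the parameters should be counted in this form.
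\end{remark}

\section{Polynomials that are not determinants}\label{almost}

We first show that real zero polynomials are plentiful. The statement goes back to Nuij \cite{nu}. The proof uses the familiar picture of nested ovaloids \cite{hv}, but it needs only signs, and does not follow any zeros under perturbation.

\begin{lemma}\label{open}
The set $\cR_{n,d}$ contains a nonempty open subset of $\cP_{n,d}$. In particular, $\dim\cR_{n,d}=N$.
\end{lemma}

\begin{proof}
Put $m=\lfloor d/2\rfloor$. Consider all $p\in\cP_{n,d}$ such that $(-1)^jp>0$ on the sphere $\Vert x\Vert=j$, for $j=0,\ldots,m$. They form an open set, since spheres are compact. This set contains
$$q=\prod_{i=1}^m\left(1-\frac{\Vert x\Vert^2}{(i-\frac12)^2}\right).$$
For such $p$ and any unit vector $a$, the values $p(ta)$ at $t=-m,\ldots,m$ alternate in sign. So $p(ta)$ has at least $2m\geq d-1$ real zeros, which leaves no room for a conjugate pair of nonreal ones.
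\end{proof}

\begin{theorem}\label{dim}
Any $n^2d^2+1$ of the coordinates satisfy a nontrivial polynomial relation over $\Q$ on $\cD_{n,d}$. In particular, $\dim\cD_{n,d}\leq n^2d^2$.
\end{theorem}

\begin{proof}
The coefficients of $\det(I+XK)$ are integer polynomials in the $n^2d^2$ entries of $K$. Any $n^2d^2+1$ of them are therefore algebraically dependent over $\Q$. The relation is an identity in $K$, so it holds on $\cD_{n,d}$ by Proposition \ref{key}.
\end{proof}

For fixed $d\geq 3$, the number $N$ grows like $n^d$ and eventually exceeds $n^2d^2$. The same holds with $n$ and $d$ exchanged. This completes the proof of the theorem of Netzer and Thom. The threshold can be chosen uniformly:

\begin{corollary}\label{main}
If $n,d\geq 3$ and $\max\{n,d\}\geq 48$, then
$$\dim\cD_{n,d}\leq n^2d^2<\binom{n+d}{d}-1=\dim\cR_{n,d}.$$
\end{corollary}

\begin{proof}
Only the strict inequality remains to be checked. It is symmetric in $n$ and $d$, so let $n\geq 48$ and $3\leq d\leq n$. For $d=3$, the difference of its two sides is $n(n^2-48n+11)/6>0$. Passing from $d$ to $d+1\leq n$ multiplies $\binom{n+d}{d}$ by $\frac{n+d+1}{d+1}\geq 2$, and $n^2d^2+1$ by at most $\frac{16}{9}$.
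\end{proof}

\begin{example}
For quartics, $N>n^2d^2$ holds from $n=15$ on, whereas $N>n^3d^2$ requires $n\geq 374$. For $n=3$, the two thresholds are $d=48$ and $d=156$.

Whenever $N>n^2d^2$, choose real numbers $\tau_\alpha$, for $0<\vert\alpha\vert\leq d$, that are algebraically independent over $\Q$. Let $q$ be as in the proof of Lemma \ref{open}. For small rational $\varepsilon\neq 0$, the polynomial $q+\varepsilon\sum_\alpha\tau_\alpha x^\alpha$ is a real zero polynomial, and by Theorem \ref{dim} it has no determinantal representation.
\end{example}

\begin{remark}\label{sharp}
The condition $n,d\geq 3$ is necessary. For $n\leq 2$ we have $\cD_{n,d}=\cR_{n,d}$ by \cite{hv}, and for $d=1$ this equality is trivial. For $d=2$, let $b\in\R^n$ and let $A$ be a real $n\times n$ matrix. Then
$$\det\begin{pmatrix}1+b^tx&(Ax)^t\\ Ax&I_n\end{pmatrix}=1+b^tx-\Vert Ax\Vert^2.$$
So $\cD_{n,2}$ contains the open set of polynomials with negative definite quadratic part.
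\end{remark}

\section{On size, closedness and cones}\label{size}

We have not needed the size bound or the closedness statement from \cite[Theorems 2.4 and 3.2]{nt}. Both follow quickly from a hermitian version of the same exchange of factors. The concluding compactness argument is that of \cite{nt}, with an explicit bound on the matrices.

\begin{theorem}[Netzer and Thom]\label{closed}
Each $p\in\cD_{n,d}$ has a representation of size $nd$, which can be chosen symmetric if $p$ has some symmetric representation. The set $\cD_{n,d}$ is semialgebraic and closed.
\end{theorem}

\begin{proof}
By the rank bound and the spectral theorem, $M_i=B_i\Lambda_iB_i^*$ with $\Lambda_i$ real diagonal of size $d$. Put
$$B=(B_1\ \cdots\ B_n),\qquad \Lambda=\diag(x_1\Lambda_1,\ldots,x_n\Lambda_n),\qquad H=(B^*B)^{1/2}.$$
Then
$$p=\det(I+B\Lambda B^*)=\det(I+\Lambda H^2)=\det(I+H\Lambda H).$$
This is a representation of size $nd$. If the $M_i$ are real, then $B$ and $H$ can be chosen real.

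So $\cD_{n,d}$ is the intersection of $\cP_{n,d}$ with the image of a real polynomial map, and is semialgebraic by the Tarski--Seidenberg theorem. If $c_1$ and $c_2$ are the coefficients of $x_i$ and $x_i^2$ in $p$, then \eqref{eig} gives
$$\tr M_i^2=c_1^2-2c_2.$$
Along a convergent sequence in $\cD_{n,d}$, the representations of size $nd$ therefore stay bounded. A subsequence of them converges to a representation of the limit.
\end{proof}

Many of the explicit counterexamples in \cite{nt} come from the next result \cite[Theorems 2.7 and 3.4]{nt}, which extends \cite[Theorem 2.2]{br}. Like Br\"and\'en, we choose a basis inside the cone. Applying the rank bound to the sum of the basis vectors then replaces the block matrix analysis of \cite[Proposition 2.6]{nt}.

\begin{theorem}[Netzer and Thom]\label{cone}
Let $p\in\cD_{n,d}$, and suppose that $S(p)$ contains a full dimensional cone. Then $p$ has a representation of size $d$, which can be chosen symmetric if $p$ has some symmetric representation. If in addition $S(p)$ contains no line, then $n\leq d^2$, and $n\leq\binom{d+1}{2}$ in the symmetric case.
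\end{theorem}

\begin{proof}
By \eqref{eig} we have $S(p)=\{a\mid I+L(a)\succeq 0\}$. Choose a basis $u_1,\ldots,u_n$ of $\R^n$ consisting of directions of rays in the cone. Each $L(u_j)$ is positive semidefinite, so it vanishes on the kernel $W$ of the sum $L(u_1+\cdots+u_n)$. Hence all $M_i$ vanish on $W$ and preserve $W^\perp$. By Proposition \ref{key}, $\dim W^\perp\leq d$. Restricting to $W^\perp$, and padding with zeros if necessary, gives size $d$. In the symmetric case, work over $\R$.

If $L(a)=0$, then $\R a\subseteq S(p)$. So if $S(p)$ contains no line, $L$ embeds $\R^n$ into the real space of hermitian, respectively symmetric, $d\times d$ matrices.
\end{proof}

\section{Polynomials of small degree in few variables}\label{small}

Corollary \ref{main} and Remark \ref{sharp} leave finitely many pairs $(n,d)$ undecided. For representations of size $d$, it is classical that the Picard group gives an obstruction; see \cite{be} and \cite[Section 3.1]{vi}. We show that for $d\geq 3$ the obstruction persists in every size. The closest result we know of is due to Kummer \cite[Theorem 3.1]{ku}: a cubic in three variables with a symmetric representation of any size defines a singular surface.

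\begin{proposition}\label{ufd}
Let $p\in\cP_{n,d}$ have degree $d\geq 3$, and put $h=x_0^d\,p(x/x_0)$. If $R=\C[x_0,\ldots,x_n]/(h)$ is a unique factorization domain, then $p\notin\cD_{n,d}$.
\end{proposition}

\begin{proof}
Suppose that $p=\det(I+L(x))$ is a representation of size $k$. Put $T=x_0I+L(x)$ and $g=x_0h$, so that $\det T=x_0^{k-d}h$. For $a\in\R^n$, the matrix $-L(a)$ is diagonalizable, and its eigenvalues are zeros of $g(\,\cdot\,,a)$. Hence $g(-L(x),x)=0$ identically. Division by $x_0I+L(x)$ therefore gives a matrix $Q$ of forms of degree $d$ with
$$TQ=QT=x_0h\,I.$$
Write $\partial$ for the derivative with respect to $x_0$. Jacobi's formula says $\tr\adj T=\partial\det T$, so $\tr Q=(k-d)h+x_0\partial h$. The nonzero forms $x_0$ and $\partial h$ have degree less than $d$, and thus remain nonzero in the domain $R$. So in $R$ we have
$$\tr Q=x_0\partial h\neq 0,\qquad \tr\adj T=x_0^{k-d}\partial h\neq 0,\qquad TQ=QT=0.$$
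Over the fraction field of $R$, it follows that $T$ has rank $k-1$ and $Q$ has rank one.

Let $v\in R^k$ be a nonzero column of $Q$, divided by the greatest common divisor of its entries. By unique factorization, each column of $Q$ is an $R$-multiple of $v$. Thus $Q=vw^t$ with $w\in R^k$, and $Tv=0$ and $w^tT=0$ over $R$. In a graded domain, factors of nonzero homogeneous elements are homogeneous. So the nonzero entries of $v$ have a common degree $r$, and those of $w$ have degree $d-r$.

Lift $v$ to a vector $\tilde v$ of forms of degree $r$. Since $\det T\neq 0$ in the polynomial ring, $T\tilde v$ is a nonzero vector of forms of degree $r+1$, all divisible by $h$. Hence $r+1\geq d$. In the same way, $w$ gives $d-r+1\geq d$. Together these yield $d\leq 2$, a contradiction.
\end{proof}

We use the following published facts about a smooth hypersurface $Y\subseteq\mathbb P^n(\C)$ of degree $d$, with $n\geq 3$.
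\begin{itemize}
\item[(i)] If the Picard group of $Y$ is generated by the hyperplane class, then the homogeneous coordinate ring of $Y$ is a unique factorization domain \cite[Exercises II.6.3 and II.8.4]{ha}.
\item[(ii)] The hypothesis of (i) always holds for $n\geq 4$ (Lefschetz and Grothendieck, see \cite[Chapter IV, \S3]{ha2}). For $n=3$ and $d\geq 4$ it holds outside a countable union of proper subvarieties of the space of surfaces (Noether and Lefschetz, see \cite{gh}).
\item[(iii)] A real zero cubic in three variables whose complex projective surface is smooth has a determinantal representation of size $3$ (Buckley and Ko\v{s}ir \cite{bk}, see also \cite[Section 3.1]{vi}).
\end{itemize}

\begin{theorem}\label{range}
We have $\dim\cD_{n,d}<\dim\cR_{n,d}$ if and only if $n\geq 3$, $d\geq 3$ and $(n,d)\neq(3,3)$.
\end{theorem}

\begin{proof}
The polynomials of degree less than $d$, and those defining a singular hypersurface, lie in a proper algebraic subset of $\cP_{n,d}$. In the stated range, (i), (ii) and Proposition \ref{ufd} thus place $\cD_{n,d}$ in a countable union of proper algebraic subsets. So it has measure zero. Being semialgebraic by Theorem \ref{closed}, it has dimension less than $N$.

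For $(n,d)=(3,3)$, the set $\cD_{n,d}$ has nonempty interior by (iii) and Lemma \ref{open}. Remark \ref{sharp} covers all other pairs.
\end{proof}

\end{document}
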